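\documentclass[letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Cyclic Dilation Dimension of Random Orthogonal Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A reservoir computer drives a fixed recurrent network with an input stream and trains only a readout. In a Simple Cycle Reservoir the network is a single ring. A key step in converting a general linear reservoir into a ring is to pad an $n\times n$ orthogonal coupling $U$ until, in a suitable orthonormal basis, it lies within $\delta$ of a cyclic permutation. This can take about $\pi n/\delta$ units, but Fong, Li and Ti\v{n}o observed numerically that far fewer are enough when $U$ is random.

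We determine the asymptotic number of units for Haar distributed $U$. Two additional units suffice above the tolerance $2\log n/n$, and this threshold is sharp: at $\delta=a\log n/n$ with $0<a<2$, the number of additional units is $n^{\gamma+o(1)}$, where $\gamma=(3-\sqrt{1+2a^2})/2$. A ring of size $O(n)$ is possible exactly down to tolerances of order $\sqrt{\log n}/n$, where the limiting size ratio is given by elliptic integrals. At $\delta=n^{-s}$ with $s>1$, the size is asymptotic to $\lfloor\sqrt{s/(s-1)}\rfloor\,\pi/\delta$, away from the jumps of this staircase. We also obtain the asymptotics between these ranges and for arbitrarily small $\delta$. The lower bounds hold for every orthogonal padding and every orthonormal basis.
\end{abstract}

\maketitle

\section{Introduction}

In reservoir computing, a fixed dynamical system stores the history of an input stream and a trained static map produces the output. Simple Cycle Reservoirs (SCRs) \cite{RT10} take this system to be a ring of units with one common weight and binary input couplings. Despite this restriction they are universal, both over $\mathbb{C}$ \cite{LFT24} and over $\mathbb{R}$ \cite{FLT24}.

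The ring enters the real construction through \emph{cyclic dilation}. The rotation angles of an orthogonal matrix $U$ are moved, within a tolerance $\delta$, to distinct $N$-th roots of unity, and the unused roots are supplied by additional units. Fong, Li and Ti\v{n}o \cite{FLT24} prove that $N\approx\pi n/\delta$ is enough in dimension $n$. They also propose to find a smaller size $n_C$ by bipartite matching, and their experiments on uniformly random orthogonal matrices show a large saving. No estimate of that saving is given. We therefore ask: \emph{how many units does the cyclic dilation of a typical orthogonal reservoir need?}

We answer this question with matching upper and lower bounds (Theorem~\ref{thm.main}). Over most of the range, the size is decided by the most overcrowded arc of the spectrum, and the length of that arc changes with $\delta$. At tolerances of order $\log n/n$ the arc holds a power of $n$ eigenvalues, at order $\sqrt{\log n}/n$ it holds about $\sqrt{\log n}$, and at $\delta=n^{-s}$ it holds a bounded number. For exponentially small $\delta$, simultaneous Diophantine approximation takes over.

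The closest earlier results concern two ends of this range. Matching eigenvalues to a lattice of the \emph{same} density is the problem of global rigidity. Its sharp scale $2\log n/n$ is known for the unitary group \cite{ABB17,Lam21}, and the upper bound for orthogonal groups is \cite[Theorem 2.12]{CGMY22}. Our statement that two additional units suffice is essentially that theorem. At the other end, the scale $n^{-4/3}$ of the last step of the staircase is the known scale of the smallest gap \cite{BB13}. Neither result says how much denser the lattice must be at the tolerances in between. To our knowledge this trade-off has not been determined before.

Several of our tools are borrowed. We use the multiscale second moment method of Kistler \cite{Kis15}, which was applied to random unitary matrices in \cite{ABB17}. Gaussian estimates come from the Basor--Ehrhardt identity \cite{BE09}, as in \cite{CJ21}. Negative dependence replaces independence, as it does for the largest gaps in \cite{BB13}. Overcrowding rates for the sine process were established in \cite{HV15}; we derive the form needed here from the eigenvalue estimates of \cite{BK17}.

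We first reduce cyclic dilation to counting angles in intervals. We then treat the tolerances in decreasing order and assemble the main theorem. Three analytic lemmas are proved in the appendix.

\section{The setup}

A linear reservoir system $R=(W,V,h)$ has states $\mathbf{x}_t=W\mathbf{x}_{t-1}+V\mathbf{u}_t$ and outputs $h(\mathbf{x}_t)$, where $\norm{W}<1$ and $\norm{\mathbf{u}_t}\le M$. Matrix norms are operator norms. We consider couplings $W=\lambda U$ with $0<\lambda<1$ and $U\in O(n)$.

The \textbf{rotation angles} of $U$ are the numbers $\theta_1,\dots,\theta_k\in(0,\pi)$ for which $e^{\pm i\theta_j}$ are its non-real eigenvalues. A \textbf{full-cycle permutation} of size $N$ is the permutation matrix of an $N$-cycle. Its eigenvalues are the $N$-th roots of unity.

\begin{definition}\label{def.dim}
Let $U\in O(n)$, $0<\delta<2$ and $N\ge n$.
\begin{enumerate}
\item A \textbf{cyclic dilation} of size $N$ consists of a full-cycle permutation $P$ of size $N$ and matrices $S\in O(N)$, $D\in O(N-n)$ with
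\[\norm{S^\top PS-U\oplus D}<\delta.\]
The \textbf{cyclic dilation dimension} $\nu(U,\delta)$ is the least such $N$.
\item A \textbf{matching} of size $N$ consists of distinct integers $0<a_j<N/2$ with $|e^{i\theta_j}-e^{2\pi ia_j/N}|<\delta$ for all $j$. As in \cite{FLT24}, $n_C(U,\delta)$ is the least such $N>n$.
\end{enumerate}
\end{definition}

We treat the two quantities together and write $N_*$ for either one.

\begin{definition}
A size $N$ is \textbf{feasible} if both a cyclic dilation and a matching of that size exist. It is \textbf{excluded} if neither exists.
\end{definition}

Feasibility is preserved when $\delta$ increases, and exclusion when $\delta$ decreases. Neither is monotone in $N$, so a lower bound on $N_*$ has to exclude all smaller sizes at once.

Unless stated otherwise, $U$ is Haar distributed on one of the two components of $O(n)$. The results then also hold for Haar measure on $O(n)$, by conditioning on $\det U$. Almost surely $n-2\le 2k\le n$, and each of $\pm1$ has multiplicity at most one. We let $\delta$ depend on $n$ and put
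\[
\eta=2\arcsin(\delta/2),\qquad b=n\eta,\qquad L=\log n .
\]
Thus $\eta$ is the tolerance measured in angle, and $\eta\sim\delta$ as $\delta\to0$. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one. The letter $I$ denotes a closed subinterval of $[0,\pi]$, possibly a point, and $\cN(I)$ is the number of rotation angles in $I$. We call $[\pi/3,2\pi/3]$ the \textbf{bulk}.

\section{From Cyclic Dilation to Counting Angles}

Let $G_N(I)$ be the number of points of the grid $\frac{2\pi}{N}\mathbb{Z}$ at distance less than $\eta$ from $I$.

\begin{lemma}\label{lm.hall}
Let $U\in O(n)$ have each of the eigenvalues $\pm1$ at most once.
\begin{enumerate}
\item If $\cN(I)>G_N(I)$ for some $I$, then $N$ is excluded. In particular, all $N\le X$ are excluded if some $I$ satisfies
\begin{equation}\label{eq.bad}
\cN(I)\ge \frac{X}{2\pi}(|I|+2\eta)+1 .
\end{equation}
\item An even $N>n$ is feasible whenever a matching of size $N$ exists. This is the case if
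\begin{align}
\cN(I)&<\frac{N}{2\pi}(|I|+2\eta)&&\text{for all } I,\tag{H1}\label{H1}\\
\cN(I)&<\frac{N}{2\pi}(|I|+\eta)&&\text{for all } I \text{ containing } 0 \text{ or } \pi.\tag{H2}\label{H2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The Bhatia--Davis theorem \cite{BD84} says that the eigenvalues of two unitary matrices $A,B$ can be paired so that paired eigenvalues differ by at most $\norm{A-B}$. Hence a cyclic dilation, like a matching, assigns to the angles in $I$ distinct grid points at distance less than $\eta$. This forces $\cN(I)\le G_N(I)$. Finally, $G_N(I)<N(|I|+2\eta)/2\pi+1$.

(2) For even $N$, the real canonical form of $P$ consists of the rotations by $2\pi a/N$, $0<a<N/2$, and the entries $1$ and $-1$. Given a matching, replace each $\theta_j$ in the canonical form of $U$ by $2\pi a_j/N$. The resulting matrix $U'$ satisfies $\norm{U'-U}<\delta$. If $D$ collects the unused rotations and entries, then $U'\oplus D$ is orthogonally similar to $P$.

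It remains to check Hall's condition. Split any set of angles into maximal runs whose consecutive differences are less than $2\eta$. Different runs have disjoint sets of available grid points. For a run with convex hull $[x,y]$, these are the grid points in $I'=(x-\eta,y+\eta)\cap(0,\pi)$, and there are at least $\lceil N|I'|/2\pi\rceil-1$ of them. So it suffices that $\cN([x,y])<N|I'|/2\pi$. This is \eqref{H1} if the intersection cuts off neither end. It follows from \eqref{H2}, applied to $[0,y]$ or $[x,\pi]$, if one end is cut off, and from $k<N/2$ if both are.
\end{proof}

\begin{remark}
For the identity matrix, the argument in (1) gives $\nu>(n-1)\pi/\eta$. The general bound of about $\pi n/\delta$ in \cite{FLT24} is therefore asymptotically sharp in the worst case.
\end{remark}

We use three known facts about the rotation angles.

\begin{enumerate}
\item[(F1)] They form a determinantal process on $[0,\pi]$ with kernel $K(x,y)=\sum_{a=0}^{k-1}e_a(x)e_a(y)$ \cite[Chapter 3]{Mec19}. Depending on the parity of $n$ and on $\det U$, the $e_a$ are the normalized functions $\cos ax$, $\cos(a+\frac12)x$, $\sin(a+\frac12)x$ or $\sin(a+1)x$. Equivalently,
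\[
K(x,y)=T(x-y)\pm T(x+y),\qquad T(x)=\frac{\sin((n-1)x/2)}{2\pi\sin(x/2)} .
\]
Both signs give positive semidefinite kernels, so $K(x,y)\preceq 2T(x-y)$.
\item[(F2)] Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(I)$. Then $\cN(I)$ is distributed as a sum of independent Bernoulli variables with means $\alpha_j$ \cite{HKPV06}. In particular $\PP(\cN(I)\ge q)\ge\alpha_1\cdots\alpha_q$.
\item[(F3)] A determinantal process whose kernel is a locally trace class positive contraction is negatively associated \cite{Lyo14}. Hence, if $\mathcal F_i$ are increasing events determined by the angles in pairwise disjoint intervals, the probability that none occurs is at most $\exp(-\sum_i\PP(\mathcal F_i))$.
\end{enumerate}

Our first estimate gives the probability of a tight cluster.

\begin{lemma}\label{lm.cluster}
For every $I$ and every integer $q\ge1$,
\[\PP(\cN(I)\ge q)\le (e^2n|I|/q)^{q^2}.\]
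There is an absolute constant $c>0$ such that, if $n$ is large, $I$ lies in the bulk, $q\le\sqrt n$ and $n|I|\le cq$, then
\[\PP(\cN(I)\ge q)\ge (c\,n|I|/q)^{q^2}.\]
\end{lemma}

\begin{proof}
See Appendix~\ref{pf.cluster}.
\end{proof}

\section{Cyclic Dilation with Few Additional Units}

In this section we show that a ring of size $n(1+e^{-\Lambda})$, with $\Lambda\to\infty$, becomes feasible at
\begin{equation}\label{eq.balance}
b^2\approx2\Lambda(L+\Lambda).
\end{equation}
The idea is as follows. The additional grid points absorb the fluctuations of intervals much longer than $\eta e^{\Lambda}$. There are roughly $e^{L+\Lambda}$ essentially different shorter intervals. For most of them, an excess of $b/\pi$ angles has probability about $e^{-b^2/2\Lambda}$. Balancing these two numbers gives \eqref{eq.balance}.

To make this precise we smooth the counting function. Fix a smooth even probability density $\psi$ supported in $[-1,1]$, and let $\psi_w(x)=\psi(x/w)/w$. For $x\in[0,\pi]$ and $0<w\le1$, let $g_{x,w}$ be the convolution of $\psi_w$ with the $2\pi$-periodic indicator of $[-x,x]$. Set
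\[
Y_w(x)=\sqrt2\,\pi\Big(\sum_{j}g_{x,w}(\theta_j)-\frac{nx}{2\pi}\Big).
\]
Writing $\langle x\rangle=\operatorname{dist}(x,2\pi\mathbb{Z})$, define the \textbf{model covariance}
\[
\mathsf c\big(Y_w(x),Y_{w'}(x')\big)=\log\frac{\max(\langle x+x'\rangle,w,w')}{\max(|x-x'|,w,w')},
\]
and extend it bilinearly to formal linear combinations.

\begin{lemma}\label{lm.gauss}
There is a constant $C_0$ with the following property. Let $Z=\sum_i s_iY_{w_i}(x_i)$ be a finite real combination and let $s=\sum_i|s_i|$. If $n\min_i w_i\ge C_0(1+s)$, then
\[\big|\log\EE e^{Z}-\tfrac12\mathsf c(Z,Z)\big|\le C_0(1+s^2).\]
\end{lemma}

\begin{proof}
See Appendix~\ref{pf.gauss}.
\end{proof}

In every application below, $n\min_i w_i$ is at least a constant times $\sqrt L$ and $s=o(\sqrt L)$. The hypothesis then holds for large $n$, and the error is $o(L)$.

\begin{theorem}\label{thm.upper}
Fix $\epsilon\in(0,1)$. Suppose that $\Lambda\to\infty$, $\Lambda\le L$ and $b^2\ge2(1+\epsilon)\Lambda(L+\Lambda)$. Then whp every even $N\ge n(1+e^{-\Lambda})$ is feasible.
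\end{theorem}

\begin{proof}
By monotonicity we may assume equality in the condition on $b$. Choose $w\sim\eta/\sqrt\Lambda$ with $\pi/w$ an integer. Then $nw\asymp\sqrt L$ and $nw=o(b)$. Put
\[\beta=\sqrt2\,(b-4nw),\qquad \sigma=\frac{\beta}{2\Lambda}\asymp\sqrt{L/\Lambda}.\]

Given $I$, enlarge it by $w$ at each end, round the ends outwards to $w\mathbb{Z}$, and intersect with $[0,\pi]$. The result is an interval $[x,y]$ of length $mw\le|I|+4w$, with $m\ge1$, such that $\mathbf 1_I\le g_{y,w}-g_{x,w}$ on $[0,\pi]$. For $Z=Y_w(y)-Y_w(x)$ this gives
\[\cN(I)\le \frac{nmw}{2\pi}+\frac{Z}{\sqrt2\,\pi}.\]
Consequently, a failure of \eqref{H1} or of \eqref{H2} for some $N\ge n(1+e^{-\Lambda})$ implies, respectively,
\begin{align}
Z&\ge\beta+nw\,me^{-\Lambda}/\sqrt2, \label{eq.f1}\\
Z&\ge\beta/2+nw\,me^{-\Lambda}/\sqrt2\quad\text{with } x=0\text{ or }y=\pi. \label{eq.f2}
\end{align}

Since $\langle\cdot\rangle$ is concave and nonnegative on $[0,2\pi]$, we have $\langle x+y\rangle\ge\frac12\max(\langle2x\rangle,\langle2y\rangle)$. Hence $\mathsf c(Z,Z)\le2\log(2m)$. If $x=0$ or $y=\pi$, the definition gives $\mathsf c(Z,Z)\le\log(2m)$.

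Apply Markov's inequality to $e^{\sigma Z}$, using Lemma~\ref{lm.gauss}. We have $\log m\le\Lambda+me^{-\Lambda}$, and $\sigma nw/\sqrt2-\sigma^2\ge1$ for large $n$. Moreover
\[\sigma\beta-\sigma^2\Lambda=\frac{\beta^2}{4\Lambda}=(1+\epsilon)(L+\Lambda)+o(L).\]
So the events \eqref{eq.f1} and \eqref{eq.f2} have probabilities at most
\[
e^{-(1+\epsilon)(L+\Lambda)-me^{-\Lambda}+o(L)}\quad\text{and}\quad e^{-(1+\epsilon)(L+\Lambda)/2-me^{-\Lambda}+o(L)},
\]
uniformly in $x,y$. For each $m$ there are at most $n$ pairs $(x,y)$ in the first case and two in the second. As $\sum_{m\ge1}e^{-me^{-\Lambda}}\le e^\Lambda$ and $\Lambda\le L$, the total probability tends to zero. Lemma~\ref{lm.hall} now applies.
\end{proof}

For the converse we have to produce an overcrowded interval. We estimate the small probability of finding one in a given short box, and then use (F3) across many boxes.

\begin{theorem}\label{thm.lower}
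Fix $\epsilon\in(0,1)$. Suppose that $\Lambda\to\infty$, $\Lambda\le(1-\epsilon)L$ and $b^2\le2(1-\epsilon)\Lambda(L+\Lambda)$. Then whp every $N\le n(1+e^{-\Lambda})$ is excluded.
\end{theorem}

\begin{proof}
Again assume equality in the condition on $b$. Define $a>0$ by $a^2\Lambda=L+\Lambda-\epsilon L/2$. Then
\begin{equation}\label{eq.a}
2\le a^2=o(L),\qquad L/2\le a^2\Lambda\le2L,\qquad 2a^2\Lambda^2\ge(1+\epsilon/2)b^2 .
\end{equation}
Fix an integer $p\ge40/\epsilon$ and put $\mu=a\Lambda/p$. Let $w=\eta/\sqrt\Lambda$, so that $nw\asymp\sqrt L$, and introduce the scales $w_i=we^{\Lambda(1-i/p)}$ for $0\le i\le p$. The bulk contains $e^{L-\Lambda-o(L)}$ disjoint boxes $[z-3w_0,z+3w_0]$. Fix one of them, and choose arithmetic progressions
\[A\subset[z-2w_0,z-w_0],\qquad B\subset[z+w_0,z+2w_0],\]
each with $\lfloor e^\Lambda\rfloor$ points and step $w$.

For $1\le i\le p$ let $\Delta_i(x)=\pm(Y_{w_i}(x)-Y_{w_{i-1}}(x))$, with sign $-$ on $A$ and $+$ on $B$. For $(x,y)\in A\times B$ let $\Delta_0=Y_{w_0}(y)-Y_{w_0}(x)$, so that
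\[Y_w(y)-Y_w(x)=\Delta_0+\sum_{i=1}^p\big(\Delta_i(x)+\Delta_i(y)\big).\]
In the bulk, the model covariance of $Y_{w_i}(x)$ and $Y_{w_j}(x')$ is $-\log\max(|x-x'|,w_i,w_j)+O(1)$. Up to errors $O(1)$, it follows that:
\begin{itemize}
\item each $\Delta_i(x)$ with $i\ge1$ has model variance $\Lambda/p$, and $\Delta_0$ has model variance zero;
\item increments with different indices have model covariance zero;
\item $\Delta_i(x)$ and $\Delta_i(x')$ have model covariance zero if $|x-x'|\ge w_{i-1}$.
\end{itemize}
Let $\cE(x,y)$ be the event that $|\Delta_0|\le\mu/p$ and that all $2p$ increments $\Delta_i(x),\Delta_i(y)$ are within $\mu/p$ of $\mu$. Let $\mathcal Z$ count the pairs $(x,y)$ for which it occurs.

\emph{First moment.} Let $\Xi=a\sum_{i\ge1}(\Delta_i(x)+\Delta_i(y))$. Lemma~\ref{lm.gauss} gives $\log\EE e^{\Xi}=a^2\Lambda+o(L)$. Let $\widetilde\PP$ have density $e^\Xi/\EE e^\Xi$. For $v=\pm a/p$ and any of the $2p$ increments $\Delta$, the same lemma gives
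\[
\log\widetilde\EE e^{v(\Delta-\mu)}=\frac{a^2\Lambda}{2p^3}+o(L),\qquad \log\widetilde\EE e^{v\Delta_0}=o(L).
\]
Since $|v|\mu/p=a^2\Lambda/p^3$, Markov's inequality shows that $\widetilde\PP(\cE(x,y))\to1$. On this event $\Xi\le2a^2\Lambda+4L/p$. Therefore
\[\PP(\cE(x,y))\ge e^{-a^2\Lambda-4L/p-o(L)}.\]

\emph{Second moment.} Take two pairs $(x,y)$ and $(x',y')$. Let $j$ be the number of indices $1\le i\le p$ with $w_{i-1}\le|x-x'|$, and define $j'$ in the same way from $y,y'$. To the $2p$ increments at $x,y$, add these $j$ increments at $x'$ and $j'$ increments at $y'$. Any two of them have model covariance $O(1)$, and on $\cE(x,y)\cap\cE(x',y')$ each is at least $(1-1/p)\mu$. The exponential Markov inequality with parameter $a$, together with \eqref{eq.a}, gives
\begin{align*}
\log\PP\big(\cE(x,y)\cap\cE(x',y')\big)&\le-(2p+j+j')\Big(\frac{a^2\Lambda}{2p}-\frac{a^2\Lambda}{p^2}\Big)+o(L)\\
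&\le-a^2\Lambda-(j+j')\frac{\Lambda}{p}+\frac{8L}{p}+o(L).
\end{align*}
Given $x$ and $j$, there are at most $3e^{(j+1)\Lambda/p}$ choices of $x'$, and likewise for $y'$. Hence $\EE\mathcal Z^2\le|A||B|\,e^{-a^2\Lambda+10L/p+o(L)}$, and
\begin{equation}\label{eq.box}
\PP(\mathcal Z>0)\ge\frac{(\EE\mathcal Z)^2}{\EE\mathcal Z^2}\ge e^{2\Lambda-a^2\Lambda-18L/p-o(L)}\ge e^{\Lambda-L+\epsilon L/20-o(L)}.
\end{equation}

\emph{An overcrowded interval.} On $\cE(x,y)$, by \eqref{eq.a} and the choice of $p$,
\[Y_w(y)-Y_w(x)\ge(2-3/p)a\Lambda\ge\sqrt2\,(1+\epsilon/10)\,b .\]
The sum $\sum_j(g_{y,w}-g_{x,w})(\theta_j)$ is an average of the counts of translates of $[x,y]$ by at most $w$. So one such translate $I$, which lies in the box, satisfies
\[\cN(I)\ge\frac{n|I|}{2\pi}+(1+\epsilon/10)\frac b\pi .\]
Since $ne^{-\Lambda}(|I|+2\eta)\le4nw+2be^{-\Lambda}=o(b)$, this implies \eqref{eq.bad} with $X=n(1+e^{-\Lambda})$.

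The event that a box contains an interval satisfying \eqref{eq.bad} is increasing and depends only on the angles in that box. By \eqref{eq.box}, the sum of its probabilities over all boxes tends to infinity. By (F3), whp it occurs in some box.
\end{proof}

\section{Cyclic Dilation of Proportional Size}

When $b$ is of order $\sqrt L$, the relevant intervals are overcrowded by a constant factor, and the Gaussian estimate no longer applies. Let
\[\mathbf E(\kappa)=\int_0^{\pi/2}\sqrt{1-\kappa^2\sin^2\theta}\,d\theta\]
be the complete elliptic integral of the second kind. For $y\ge1$, let $\kappa\in(0,1]$ solve $\mathbf E(\kappa)/\kappa=y$. Define
\[
\varphi(y)=\frac{\pi^2y}{2}\int_\kappa^1\frac{dv}{v\,\mathbf E(v)^2},\qquad J(y)=\int_1^y\varphi(v)\,dv,
\]
and, for $\tau>0$,
\begin{equation}\label{eq.rho}
\rho(\tau)=\sup_{y>1}\ \frac{y}{1+\frac{\tau}{\pi}\sqrt{J(y)}} .
\end{equation}
From $\mathbf E\le\pi/2$ we get $\varphi(y)\ge2y\log(2y/\pi)$, so $\rho(\tau)$ is finite. Since $\mathbf E$ has infinite slope at $1$, we have $\varphi(y)=O(1-\kappa)=o(y-1)$ as $y\downarrow1$, so $\rho(\tau)>1$.

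In this section the \textbf{scaled length} of $I$ is $u=n|I|/(2\pi\sqrt L)$.

\begin{lemma}\label{lm.crowd}
Fix $u>0$ and $y>1$. Uniformly over intervals of scaled length $u$,
\[\PP\big(\cN(I)\ge yu\sqrt L\big)\le n^{-u^2J(y)+o(1)},\]
with equality for intervals in the bulk.
\end{lemma}

\begin{proof}
See Appendix~\ref{pf.crowd}.
\end{proof}

\begin{theorem}\label{thm.prop}
If $b/\sqrt L\to\tau\in(0,\infty)$, then $N_*/n\to\rho(\tau)$ in probability.
\end{theorem}

\begin{proof}
Write $t=\tau/\pi$ and $\rho=\rho(\tau)$. For an interval of scaled length $u$,
\[\frac{rn}{2\pi}(|I|+2\eta)=r\,(u+t+o(1))\sqrt L .\]

Let $1<r<\rho$. Choose $y>1$ with $y>r(1+t\sqrt{J(y)})$, and then $u$ slightly smaller than $J(y)^{-1/2}$ with $yu>r(u+t)$. The bulk contains $n^{1-o(1)}$ disjoint intervals of scaled length $u$. By Lemma~\ref{lm.crowd} and (F3), whp one of them contains at least $yu\sqrt L$ angles. It satisfies \eqref{eq.bad} with $X=rn$, so $N_*>rn$.

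Now let $\rho<r_1<r_2<r$. For fixed $u>0$, the number $y=r_1(1+t/u)$ satisfies $y\le\rho\,(1+t\sqrt{J(y)})$ by \eqref{eq.rho}, which forces $u^2J(y)>1$. So an interval of scaled length $u$ contains at least $r_1(u+t)\sqrt L$ angles with probability $o(1/n)$.

Fix a large $A$ and a small $\xi>0$. There is a list of $O(n)$ intervals, with scaled lengths among finitely many positive multiples of $\xi$, such that each $I$ with $u\le2A$ lies in a listed interval of scaled length at most $u+2\xi$. By a union bound, whp all these $I$ satisfy
\[\cN(I)<r_1(u+2\xi+t)\sqrt L\le r_2(u+t)\sqrt L .\]
For those containing $0$ or $\pi$, a list of bounded size is enough. Lemma~\ref{lm.crowd} with $y=r_1$ then gives whp
\[\cN(I)<r_1(u+\xi)\sqrt L\le r_2(u+t/2)\sqrt L .\]
An interval with $u>2A$ can be cut into pieces with scaled lengths in $[A,2A]$, and so has $\cN(I)<r_2(1+t/A)u\sqrt L\le ru\sqrt L$. Thus whp \eqref{H1} and \eqref{H2} hold for all $N\ge rn$, and $N_*\le rn+2$.
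\end{proof}

\section{Cyclic Dilation at High Precision}

At smaller tolerances the obstruction is a cluster of $q$ angles in an interval shorter than $\eta$. Such a cluster needs $q$ grid points in a window of length about $2\eta$, which suggests $N\approx q\pi/\eta$. A smaller grid can accommodate one cluster by lucky alignment. We show that no smaller grid is aligned with all of them.

\begin{theorem}\label{thm.stair}
Suppose that $\Omega=\log(\sqrt L/b)\to\infty$, and let $Q=\sqrt{1+L/\Omega}$. For each fixed $\epsilon\in(0,1)$, whp
\[
(1-\epsilon)\,\lfloor(1-\epsilon)Q\rfloor\,\frac\pi\eta\ \le\ N_*\ \le\ \lfloor(1+\epsilon)Q\rfloor\,\frac\pi\eta+2 .
\]
\end{theorem}

\begin{proof}
For the upper bound let $q=\lfloor(1+\epsilon)Q\rfloor+1\ge2$, and let $N$ be the least even integer greater than $(q-1)\pi/\eta$. Then
\[r:=N/n\ge Q/b\ge e^{\Omega}/\sqrt\Omega\to\infty .\]
Suppose that $I$ violates \eqref{H1} or \eqref{H2}, and put $j=\cN(I)$. Then $j\ge1$ and $|I|\le2\pi j/N$. By Lemma~\ref{lm.cluster}, condition \eqref{H2} fails with probability at most $2\sum_{j\ge1}(2\pi e^2/r)^{j^2}\to0$.

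A violation of \eqref{H1} also has $j\ge N\eta/\pi>q-1$. For each $j$, the interval $I$ lies in one of at most $N$ fixed intervals of length at most $4\pi j/N$. So \eqref{H1} fails with probability at most
\[
N\sum_{j\ge q}\Big(\frac{4\pi e^2}{r}\Big)^{j^2}=O(n)\Big(\frac{4\pi e^2}{r}\Big)^{q^2-1}\le O(1)\,e^{L-(1-o(1))(q^2-1)\Omega}.
\]
This tends to zero because $(q^2-1)\Omega\ge(1+\epsilon)^2L$.

For the lower bound let $q=\lfloor(1-\epsilon)Q\rfloor$. We may assume $q\ge1$. Then $\Omega=O(L)$, so $1/\eta\le n^{O(1)}$. Also $(1-\epsilon)Q/2\le q\le\sqrt L$ for large $n$, which gives $e^{-\Omega}\le b/q\to0$.

Fix $N$ with $n\le N\le(1-\epsilon)q\pi/\eta$, and let $I_x=[x,x+\epsilon\eta]$. The function $x\mapsto G_N(I_x)$ has period $2\pi/N$ and mean
\[\frac{(2+\epsilon)\eta N}{2\pi}\le(1-\epsilon/2)\,q .\]
Hence $G_N(I_x)<q$ on a fraction at least $\epsilon/2$ of each period, and so on a subset of $[\pi/3,\pi/2]$ of measure at least $\epsilon/5$. A maximal disjoint family of such intervals $I_x$ has at least $1/(10\eta)$ members. If one of them contains $q$ angles, then $N$ is excluded. By Lemma~\ref{lm.cluster} and $(q^2-1)\Omega\le(1-\epsilon)^2L$, the probabilities of these events add up to at least
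\[
\frac{n}{10b}\Big(\frac{c\epsilon b}{q}\Big)^{q^2}\ge\frac{c\epsilon n}{10q}\big(c\epsilon e^{-\Omega}\big)^{q^2-1}\ge n^{1-(1-\epsilon)^2-o(1)}\ge n^{\epsilon/2}.
\]
By (F3), $N$ is excluded except with probability $\exp(-n^{\epsilon/2})$. A union bound over the $n^{O(1)}$ values of $N$ finishes the proof.
\end{proof}

Below the scale $n^{-4/3}$, the angles no longer compete for grid points. Any even $N>\pi/\eta$ then works. When $\eta$ is exponentially small, however, there are so many smaller grids that one of them passes close to every angle.

\begin{theorem}\label{thm.tiny}
If $\eta=o(n^{-4/3})$, then $N_*/X\to1$ in probability, where $X=(\pi/\eta)^{k/(k+1)}$.
\end{theorem}

\begin{proof}
Let $A\subset\mathbb{R}$ be a measurable set that is symmetric about $0$ and has period $2\pi/N$ for an integer $N\ge n$. Each product $e_ae_{a'}$ is a cosine polynomial of degree at most $n-2$, so $\int_0^\pi\mathbf 1_Ae_ae_{a'}=\operatorname{dens}(A)\int_0^\pi e_ae_{a'}$. Andr\'eief's identity gives
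\begin{equation}\label{eq.rains}
\PP(\theta_j\in A\text{ for all }j)=\det\Big(\int_0^\pi\mathbf 1_Ae_ae_{a'}\Big)_{a,a'}=\operatorname{dens}(A)^k .
\end{equation}
This is a form of Rains' theorem on high powers \cite{Rai97}.

Fix $\epsilon\in(0,1)$. If $N$ is not excluded, every angle is within $\eta$ of the grid. By \eqref{eq.rains}, this happens for some $n\le N\le(1-\epsilon)X$ with probability at most $\sum_N(N\eta/\pi)^k\le(1-\epsilon)^{k+1}\to0$.

We turn to the upper bound. By Lemma~\ref{lm.cluster}, except with probability $O(n^4\eta^3+n\eta)\to0$, no two angles are within $2\eta$ of each other and none is within $\eta$ of $0$ or $\pi$. An even $N>n$ is then feasible as soon as each angle is at distance less than $\eta$ from the grid.

Put $p=(1+\epsilon)X\eta/\pi$. If $p\ge1$, the least even $N>\pi/\eta$ works, and it is at most $(1+\epsilon)X+2$. Suppose that $p<1$. Let $m_0=(1+\epsilon)X/(2n)$, and for integers $m\in[m_0,(1+\epsilon)m_0]$ let
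\[A_m=\{\theta:\operatorname{dist}(nm\theta/\pi,\mathbb{Z})<p/2\}.\]
Points of $A_m$ are at distance less than $\eta$ from the grid of size $N=2nm\le(1+\epsilon)^2X$. Let $\mathcal Z$ count the $m$ for which $A_m$ contains all the angles. By \eqref{eq.rains},
\[\EE\mathcal Z\sim\epsilon m_0p^k=\frac{\epsilon(1+\epsilon)^{k+1}}{2n},\]
which grows exponentially in $n$.

For a pair $m,m'$ put $v=m/\gcd(m,m')$. Given $nm\theta/\pi$ modulo one, $nm'\theta/\pi$ is uniformly distributed on $v$ equally spaced points modulo one. Hence
\[\operatorname{dens}(A_m\cap A_{m'})\le p\min(1,p+1/v).\]
Identity \eqref{eq.rains} applies to this intersection, which has period $2\pi/(2n)$. The pairs with $v>k^2/p$ therefore contribute at most $e^{1/k}(\EE\mathcal Z)^2$ to $\EE\mathcal Z^2$. For the others, $p+1/v\le2k^2/v$. Each $v$ arises from at most $4m_0$ pairs, since $\gcd(m,m')\le2m_0/v$ and $m'/\gcd(m,m')\le2v$. These pairs contribute at most
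\[4m_0p^k\sum_{v\ge1}\min(1,2k^2/v)^2=O(k^2\,\EE\mathcal Z).\]
Thus $\EE\mathcal Z^2=(1+o(1))(\EE\mathcal Z)^2$, and $\mathcal Z>0$ whp.
\end{proof}

\section{From Tolerance to Reservoir Size}

We can now state the main result. Recall that $b=n\eta$, $L=\log n$, and $\eta\sim\delta$ for small $\delta$.

\begin{theorem}\label{thm.main}
Let $U$ be Haar distributed on $O(n)$, and let $N_*$ be either $\nu(U,\delta)$ or $n_C(U,\delta)$. Fix $\epsilon\in(0,1)$. The following hold as $n\to\infty$, with all asymptotic relations in probability.
\begin{enumerate}
\item If $b\ge(2+\epsilon)L$, then $N_*\le n+2$ whp.
\item If $b/\sqrt L\to\infty$ and $b\le(2-\epsilon)L$, then
\[\log\frac{n}{N_*-n}\sim\frac{\sqrt{L^2+2b^2}-L}{2}.\]
In particular, for $\delta=a\log n/n$ with $0<a<2$,
\[N_*=n+n^{(3-\sqrt{1+2a^2})/2+o(1)}.\]
\item If $b/\sqrt L\to\tau\in(0,\infty)$, then $N_*\sim\rho(\tau)\,n$, with $\rho$ given by \eqref{eq.rho}.
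\item If $b/\sqrt L\to0$ and $b\ge n^{-o(1)}$, then
\[N_*\sim\frac\pi\delta\sqrt{\frac{L}{\log(\sqrt L/b)}}.\]
\item If $\delta=n^{-s+o(1)}$, where $s>1$ and $\sqrt{s/(s-1)}$ is not an integer, then
\[N_*\sim\frac\pi\delta\left\lfloor\sqrt{\frac{s}{s-1}}\right\rfloor .\]
\item If $\delta=o(n^{-4/3})$, then $N_*\sim(\pi/\delta)^{k/(k+1)}$, where $k$ is the number of rotation angles.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Theorem~\ref{thm.upper} with $\Lambda=L$.

For (2), let $\Lambda_*=(\sqrt{L^2+2b^2}-L)/2$, which solves $b^2=2\Lambda_*(L+\Lambda_*)$. Then $\Lambda_*\to\infty$ and $\limsup\Lambda_*/L<1$. For small fixed $\xi>0$, apply Theorem~\ref{thm.upper} with $\Lambda=(1-\xi)\Lambda_*$ and Theorem~\ref{thm.lower} with $\Lambda=\Lambda_*/(1-\xi)$. They give whp
\[ne^{-\Lambda_*/(1-\xi)}<N_*-n\le3ne^{-(1-\xi)\Lambda_*}.\]

Part (3) is Theorem~\ref{thm.prop}. Parts (4) and (5) follow from Theorem~\ref{thm.stair}, since $Q\sim\sqrt{L/\Omega}\to\infty$ in the first case and $Q\to\sqrt{s/(s-1)}$ in the second. Part (6) is Theorem~\ref{thm.tiny}.
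\end{proof}

\begin{remark}
Two kinds of boundary case are only partly resolved. When $b\sim2L$, monotonicity and (2) give $N_*\le n+n^{o(1)}$. At the jumps $s=q^2/(q^2-1)=\frac43,\frac98,\frac{16}{15},\dots$ of the staircase, Theorem~\ref{thm.stair} places $N_*\delta/\pi$ between $q-1-o(1)$ and $q+o(1)$.
\end{remark}

Each upper bound yields a cycle reservoir that tracks the state of the original one.

\begin{corollary}
Let $R=(\lambda U,V,h)$. There are a full-cycle permutation $P$ of size $\nu(U,\delta)$ and a matrix $B$ with $n$ orthonormal columns, both depending only on $U$ and $\delta$, such that the states $\mathbf x'_t$ of $(\lambda P,BV,h\circ B^\top)$ satisfy
\[\norm{B^\top\mathbf x'_t-\mathbf x_t}\le\frac{\lambda\delta M\norm V}{(1-\lambda)^2}\]
for every input stream. For Haar distributed $U$ and $\delta=3\log n/n$, this ring has at most $n+2$ units whp.
\end{corollary}

\begin{proof}
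Take $S,P,D$ from Definition~\ref{def.dim}, and let $B$ consist of the first $n$ columns of $S$. Telescoping gives $\norm{(S^\top PS)^j-(U\oplus D)^j}\le j\delta$, so $\norm{B^\top P^jB-U^j}\le j\delta$. Multiply by $\lambda^jM\norm V$ and sum over $j\ge0$. The last claim is Theorem~\ref{thm.main}(1).
\end{proof}

At this tolerance, the general bound of \cite{FLT24} is of order $n^2/\log n$.

\section{Conclusion}

We determined how many units the cyclic dilation of a random orthogonal reservoir requires. The worst case needs about $\pi n/\delta$ units. A typical coupling needs only $(1+o(1))n$ as long as $\delta\gg\sqrt{\log n}/n$, and a bounded multiple of $1/\delta$ when $\delta=n^{-s}$ with $s>1$. The same asymptotics hold for $\nu$ and for $n_C$, so no other orthogonal padding or basis improves on the matching procedure of \cite{FLT24} to this order.

The results concern the step from an orthogonal coupling to a ring. They do not count the further units used in \cite{FLT24} to make the input weights binary, and the lower bounds do not apply to non-orthogonal changes of coordinates. Since the regimes are separated by powers of $\log n$, the formulas should not be read as numerical predictions for small reservoirs.

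\section{Appendix: proofs of results}

Throughout the appendix, $C$ denotes a constant that depends at most on $\psi$.

\subsection{Proof of Lemma \ref{lm.cluster}}\label{pf.cluster}

\begin{proof}
\emph{Upper bound.} By (F1),
\[\PP(\cN(I)\ge q)\le\EE\binom{\cN(I)}{q}\le\frac{2^q}{q!}\int_{I^q}\det\big(T(x_j-x_l)\big)\,dx .\]
We have $T(x)=\frac1{2\pi}\sum_me^{imx}$, where $m$ runs over $n-1$ frequencies with unit spacing. By the Cauchy--Binet formula, the determinant is $(2\pi)^{-q}$ times a sum of at most $n^q/q!$ terms $|\det(e^{im_jx_l})|^2$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ80} states that
\[
\det(e^{im_jx_l})=\frac{\prod_{j<l}i(m_l-m_j)(x_l-x_j)}{\prod_{j<q}j!}\int_{U(q)}e^{i\operatorname{tr}(\operatorname{diag}(m)\,G\operatorname{diag}(x)\,G^*)}\,dG,
\]
where $dG$ is Haar probability measure. The integral has modulus at most one. Hence
\[\PP(\cN(I)\ge q)\le(n|I|)^{q^2}\Big/\prod_{j=1}^q(j!)^2 .\]
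The inequality $j!\ge q^je^{-q}$ shows that the denominator is at least $(q/e^2)^{q^2}$.

\emph{Lower bound.} By (F2) and $\sum_{j\le q}(2j-1)=q^2$, it suffices to prove $\alpha_j\ge(cn|I|/q)^{2j-1}$ for $j\le q$. Fix $x_0\in I$. Since $\sin x_0\ge\sqrt3/2$, the subtraction formula for the sine shows that one of $d=\lfloor k/q\rfloor$ and $d=\lfloor k/q\rfloor-1$ has $|\sin dx_0|\ge0.4$. For this choice, $d\asymp n/q$ is large and $d|I|\le c$.

Let $F(x)=\sum_{a<d}e_a(x_0)e_a(x)$. Then $\int_0^\pi F^2=F(x_0)=d/\pi+O(1)$ and $|F'|\le d^2$. If $c$ is small, it follows that $F\ge d/4$ on $I$, and that $x\mapsto\cos dx$ maps $I$ bijectively onto an interval $I'$ with $|I'|\ge d|I|/4$.

Each $e_a$ is $e_0$ times a polynomial of degree $a$ in $\cos x$. So for real polynomials $p$ of degree less than $j$, the functions $f(x)=F(x)\,p(\cos dx)$ form a $j$-dimensional subspace of the range of $K$. They satisfy
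\[\int_0^\pi f^2\le d\sup_{[-1,1]}p^2,\qquad\int_If^2\ge\frac d{16}\int_{I'}p^2 .\]
Expand $p$ in the Legendre polynomials of $I'$. The standard Legendre polynomial of degree $l$ is bounded at a real point $v$ by $(2\max(1,|v|))^l$, so the Cauchy--Schwarz inequality gives
\[\sup_{[-1,1]}p^2\le\frac{j^2}{|I'|}\Big(\frac8{|I'|}\Big)^{2j-2}\int_{I'}p^2 .\]
The min--max principle now yields $\alpha_j\ge(|I'|/C)^{2j-1}$. This is the claim after decreasing $c$.
\end{proof}

\subsection{Proof of Lemma \ref{lm.gauss}}\label{pf.gauss}

\begin{proof}
We use the identity of Basor and Ehrhardt \cite{BE09}, in the form given in \cite[Lemma 1.1 and Proposition 1.2]{CJ21}. Let $f$ be smooth, real, even and $2\pi$-periodic, with Fourier coefficients $\hat f_j$. Put $\tilde f(\theta)=2\sum_{j\ge1}\hat f_j\sin j\theta$ and $\phi=e^{-i\tilde f}$. Then
\begin{equation}\label{eq.BE}
\EE e^{\sum_jf(\theta_j)}=\exp\Big(k\hat f_0\pm{\sum_j}'\hat f_j+\frac12\sum_{j\ge1}j\hat f_j^2\Big)\det(1\pm H),
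\end{equation}
where $H=(\hat\phi_{n+j+l})_{j,l\ge0}$. The primed sum runs over the odd or the even positive integers. This choice and the signs depend only on the parity of $n$ and on $\det U$.

Take $f=\sqrt2\,\pi\sum_is_ig_{x_i,w_i}$. Then
\[\hat f_0=\sqrt2\sum_is_ix_i,\qquad \hat f_j=\sqrt2\sum_is_i\hat\psi(jw_i)\frac{\sin jx_i}{j},\]
where $\hat\psi(v)=\int\psi(x)\cos vx\,dx$. The primed sum is a fixed linear combination of $f(0)$, $f(\pi)$ and $\hat f_0$, so it is $O(s)$. The term $k\hat f_0=n\hat f_0/2+O(s)$ cancels the centering in $Z$ up to $O(s)$.

Let $\Gamma(x)=\sum_{j\ge1}\cos(jx)/j=-\log|2\sin(x/2)|$ and $\Gamma_{il}=\psi_{w_i}*\psi_{w_l}*\Gamma$. Then
\[\sum_{j\ge1}j\hat f_j^2=\sum_{i,l}s_is_l\big(\Gamma_{il}(x_i-x_l)-\Gamma_{il}(x_i+x_l)\big).\]
With $v=\max(w_i,w_l)$, the density $\psi_{w_i}*\psi_{w_l}$ is supported in $[-2v,2v]$ and bounded by $C/v$. Hence $\Gamma_{il}(x)=-\log\max(\langle x\rangle,v)+O(1)$, and the sum equals $\mathsf c(Z,Z)+O(s^2)$.

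It remains to bound the determinant. Writing $\Gamma_v=\psi_v*\Gamma$, we have
\[\tilde f(\theta)=\sqrt2\sum_is_i\big(\Gamma_{w_i}(\theta-x_i)-\Gamma_{w_i}(\theta+x_i)\big).\]
For $m=1,2,3$ we have $|\Gamma_v^{(m)}(x)|\le C\max(\langle x\rangle,v)^{-m}$. Indeed, for $\langle x\rangle\ge2v$ one differentiates $\Gamma$, and otherwise one uses $\Gamma_v^{(m)}=\psi_v^{(m)}*(\Gamma+\log v)$. With $w=\min_iw_i$, it follows that
\[\sup|\tilde f'|\le\frac{Cs}{w},\qquad\int_{-\pi}^{\pi}|\tilde f'''|\le\frac{Cs}{w^2},\qquad\int_{-\pi}^{\pi}|\tilde f''|^2\le\frac{Cs^2}{w^3}.\]
If $C_0$ is large, the phase $j\theta+\tilde f(\theta)$ has derivative at least $j/2$ for every $j\ge n$. Two integrations by parts, and $s\le nw$, give
\[|\hat\phi_j|\le C\Big(\frac{s}{w^2j^3}+\frac{s^2}{w^3j^4}\Big)\le\frac{Cn}{wj^3}.\]
Both $|\operatorname{tr}H|$ and the Hilbert--Schmidt norm of $H$ are therefore at most $C/(nw)\le1/2$. The series for $\operatorname{tr}\log(1\pm H)$ then shows that $\log\det(1\pm H)=O(1)$. Substituting into \eqref{eq.BE} proves the lemma.
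\end{proof}

\subsection{Proof of Lemma \ref{lm.crowd}}\label{pf.crowd}

\begin{proof}
Put $\ell=u\sqrt L=n|I|/2\pi$ and $q=\lceil y\ell\rceil$. Let $1>\mu_1>\mu_2>\cdots$ be the eigenvalues of the kernel
\[\frac{\sin(n(x-x')/2)}{\pi(x-x')}\]
on $L^2(I)$. After rescaling $I$ to $[-1,1]$, this is the time and frequency limiting operator with bandwidth $\pi\ell/2$. In our notation, the theorem of Bonami and Karoui \cite[Theorem 1]{BK17} gives, uniformly for $j\ge\ell+1\ge4$,
\[\log\mu_j=-\ell\,\varphi\big((j-\tfrac12)/\ell\big)+O(\log j).\]
Since $\varphi$ is continuous with $\varphi(1)=0$, monotonicity of the $\mu_j$ gives $\log\mu_j=o(\ell)$ uniformly for smaller $j$. Hence
\begin{equation}\label{eq.prod}
\mu_1\cdots\mu_q=e^{-\ell^2J(y)+o(\ell^2)}=n^{-u^2J(y)+o(1)}.
\end{equation}
Moreover, for any fixed $A$ and all $j\le A\ell$ we have $\mu_j\ge e^{-O(\ell)}=n^{-o(1)}$.

On $I\times I$, the kernel $T(x-x')$ differs from the kernel above by $O(1)$. In the bulk, $T(x+x')$ is also $O(1)$. These errors have operator norm $O(|I|)=n^{-1+o(1)}$. By (F1) and Weyl's inequality, for $j\le A\ell$ and large $n$ we get $\alpha_j\le3\mu_j$ for every $I$, and $\alpha_j\ge\mu_j/2$ in the bulk. The lower bound now follows from (F2) and \eqref{eq.prod}.

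For the upper bound, (F2) and Lemma~\ref{lm.cluster} give
\[\alpha_j^j\le\PP(\cN(I)\ge j)\le(2\pi e^2\ell/j)^{j^2}.\]
So $\alpha_j\le e^{-j}$ for $j\ge2\pi e^3\ell$, and we can fix $A>y$ so large that $\sum_{j>A\ell}\alpha_j\le\mu_q$. Markov's inequality applied to $\mu_q^{-\cN(I)}$ yields
\[
\PP(\cN(I)\ge q)\le\mu_q^{\,q}\prod_{j\ge1}\Big(1+\frac{\alpha_j}{\mu_q}\Big)\le e\cdot4^{A\ell}\,\mu_1\cdots\mu_q .
\]
Here the factors with $j\le q$ are at most $4\mu_j/\mu_q$, those with $q<j\le A\ell$ are at most $4$, and the rest have product at most $e$. Since $4^{A\ell}=n^{o(1)}$, equation \eqref{eq.prod} completes the proof.
\end{proof}

\end{document}
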